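# A Telescoping Proof of the Value-Directed Error Bounds for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that executes an optimal policy for a partially observable Markov decision process (POMDP) while approximating its belief state at every step. Poupart and Boutilier bounded its loss in two ways, by *switch sets* and by *alternative plans*, for both finite and infinite horizons. We derive all four bounds, and the comparisons between them, from one telescoping sum. The proof evaluates $\alpha$-vectors at the hidden state, so it never tracks the true belief state. We also correct the discounting in the finite-horizon switch-set bound and show that the corrected bound is attained.

## 1 Introduction

Solving a POMDP produces a value function, but acting on that function requires a belief state to be maintained online. In large systems this is done approximately, for instance by the projection method of Boyen and Koller [1], which retains selected marginals of the joint distribution. The resulting loss of reward can be bounded through the distance between the true and approximate beliefs, as in the work of McAllester and Singh [6] and, recently, Kim [4].

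Poupart and Boutilier [9] showed how to bound the loss from the value function instead. They ask which plans an approximation can cause the agent to confuse. Their main result consists of a bound $U$ that adds up the worst such switches, a sharper bound $E$ that compares whole plans, and infinite-horizon versions of both. The framework is developed further in [8, 10] and carried over to sampling in [11].

The argument in [9] is informal and has several parts. For $U$, it follows three belief states at once (the true one, and the agent's before and after approximation) and apportions the error among stages. For $E$, it gives a separate construction with two mutually recursive families of plans. The additivity of the stage errors, the inequality $E\le U$, and the infinite-horizon formulas are stated without detailed proof. The follow-up [10] restates bounds without proving them.[^1]

In this paper we replace these parts with one identity. Suppose that at time $t$ the agent was due to follow vector $\alpha_t$ but adopts $\beta_t$, and let $s_t$ be the hidden state. Then

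$$\text{loss}=\sum_t\gamma^t\,\mathbb E\big[\alpha_t(s_t)-\beta_t(s_t)\big].$$

Maximizing the whole sum gives $E$, and maximizing each term gives $U$. Treating the first $k$ terms in the first way and the rest in the second gives the infinite-horizon bound.

Telescoping is a standard device. It underlies potential-based reward shaping [7] and the performance difference lemma [3], and Kim [4] applies it to the value of the true belief. Evaluating plans on pairs consisting of a plan and a hidden state is familiar from finite-state controllers [2]. The bounds themselves belong to [9], and our $t$-th term is the expectation of the error assigned there to step $t$. Our contribution is to show that the potential $\alpha_t(s_t)$ proves all the bounds together.

[^1]: Our comparison is with [9, 10, 11]. We have not had access to the full text of the thesis [8].

## 2 POMDPs and Approximate Monitoring

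### 2.1 Value Functions

The sets of states, actions and observations are finite, and the discount factor is $\gamma\in(0,1)$. Action $a$ has reward vector $R_a$. The matrix entry $P_{az}(s,s')$ is the probability that taking $a$ in state $s$ leads to state $s'$ and observation $z$. Beliefs are row vectors. In a finite-horizon problem these data may vary with the stage.

We use the classical description of the optimal value function [12]. With $j$ stages to go, $V^j(b)=\max_{\alpha\in\aleph^j}b\alpha$ for a finite set $\aleph^j$, where $\aleph^0=\{0\}$. If we use this formula for unnormalized $b$ as well, Bellman's equation reads

$$V^j(b)=\max_a\Big[bR_a+\gamma\sum_zV^{j-1}(bP_{az})\Big].\tag{1}$$

Each $\beta\in\aleph^j$ with $j\ge1$ is stored with a conditional plan. This consists of an action $a=a(\beta)$ and continuations $\sigma(\beta,z)\in\aleph^{j-1}$ satisfying

$$\beta=R_a+\gamma\sum_zP_{az}\,\sigma(\beta,z).\tag{2}$$

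We call $\alpha\in\aleph^j$ *maximal at* $b$ if $b\alpha=V^j(b)$. The sets are pruned, so every vector is the only maximal one at some belief.

For the infinite horizon we assume, as in [9], that a finite pruned set $\aleph^*$ represents the optimal value function. We then put $\aleph^j=\aleph^*$ for all $j\ge0$, and nothing depends on the stage. Equations (1) and (2) still hold.[^2]

[^2]: By (1), $V^*$ is the maximum of the finitely many linear functions having the form of the right side of (2). Each $\beta\in\aleph^*$ agrees with $V^*$ on a nonempty open set of beliefs. Finitely many proper hyperplanes cannot cover that set, so $\beta$ is one of those functions.

### 2.2 The Monitoring Agent

An *approximation scheme* is any map from beliefs to beliefs. Following [9], we allow a different scheme $S_\alpha$ for each vector at each stage.

At time $t=0,1,\dots$ the agent holds a belief $\tilde b_t$ and a vector $\alpha_t$. Initially $\tilde b_0$ is the distribution $b_0$ of $s_0$, and $\alpha_0$ is maximal at $b_0$. At each step the agent:

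1. computes $\hat b_t=S_{\alpha_t}(\tilde b_t)$ and chooses a vector $\beta_t$ maximal at $\hat b_t$;
2. executes $a_t=a(\beta_t)$ and observes $z_t$;
3. sets $\alpha_{t+1}=\sigma(\beta_t,z_t)$ and normalizes $\hat b_tP_{a_tz_t}$ to obtain $\tilde b_{t+1}$.[^3]

Ties may be broken by any function of the observed history. (Random tie-breaking follows by averaging.) The *loss* $L$ is the optimal value $b_0\alpha_0$ minus the agent's expected discounted reward.

[^3]: If $\hat b_tP_{a_tz_t}=0$, Bayes' rule is undefined, and we let $\tilde b_{t+1}$ be any belief at which $\alpha_{t+1}$ is maximal. This event has probability zero for schemes that never shrink the support of a belief, such as projections.

## 3 The Error Bounds

### 3.1 Switch Sets and Alternative Plans

We recall the definitions of [9]. The *switch set* of $\alpha\in\aleph^j$ is

$$Sw^j(\alpha)=\{\beta\in\aleph^j:\text{ for some }b,\ \alpha\text{ is maximal at }b\text{ and }\beta\text{ is maximal at }S_\alpha(b)\}.$$

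In practice one computes supersets, so fix any sets with $Sw^j(\alpha)\subseteq W^j(\alpha)\subseteq\aleph^j$. The largest error from one switch, and its accumulation over $k$ stages, are

$$B^j=\max_{\alpha\in\aleph^j}\ \max_{\beta\in W^j(\alpha)}\ \max_s\,[\alpha(s)-\beta(s)],\qquad U^k=\sum_{t=0}^{k-1}\gamma^tB^{k-t}.$$

For the infinite horizon, all $B^j$ equal one number $B^*$, and $U^*=B^*/(1-\gamma)$. The formula printed for $U^k$ in [9] is $\sum_{j=1}^k\gamma^jB^j$. This is an indexing slip: Section 5 shows that it does not bound the loss.

The *alternative sets* are given by $Alt^0(\alpha)=\{\alpha\}$ and

$$Alt^j(\alpha)=\Big\{R_{a(\beta)}+\gamma\sum_zP_{a(\beta)z}\,w_z\ :\ \beta\in W^j(\alpha),\ w_z\in Alt^{j-1}(\sigma(\beta,z))\Big\}.\tag{3}$$

This merges the two recursions of [9]. The corresponding errors are

$$E^k(\alpha)=\max_b\ \max_{w\in Alt^k(\alpha)}b(\alpha-w),\qquad E^k=\max_{\alpha\in\aleph^k}E^k(\alpha).$$

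Here $b$ may range over all beliefs or only over those at which $\alpha$ is maximal. The theorem holds with either choice.

**Theorem 1** (Poupart and Boutilier). *For a $k$-stage problem,*

$$L\le E^k(\alpha_0)\le E^k\le U^k.$$

*For an infinite-horizon problem and every $k\ge0$,*

$$L\le E^k+\gamma^kU^*\le U^*.$$

### 3.2 Proof of the Bounds

We omit the stage index on $W$. A *switching policy from* $\alpha_0$ is any rule that picks $\beta_t\in W(\alpha_t)$ as a function of past observations, executes $a_t=a(\beta_t)$, and moves to $\alpha_{t+1}=\sigma(\beta_t,z_t)$. Its $k$-step value is the vector

$$w(s)=\mathbb E\Big[\sum_{t<k}\gamma^tR_{a_t}(s_t)+\gamma^k\alpha_k(s_k)\ \Big|\ s_0=s\Big].$$

Such a policy consists of a first choice $\beta$ and, for each $z$, a switching policy from $\sigma(\beta,z)$. Conditioning on the first transition therefore gives recursion (3), so these vectors $w$ are exactly the members of $Alt^k(\alpha_0)$.

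**The agent follows a switching policy.** Let $\beta\in\aleph^j$ be maximal at $\hat b$, and put $a=a(\beta)$. By (2) and (1),

$$V^j(\hat b)=\hat bR_a+\gamma\sum_z\hat bP_{az}\,\sigma(\beta,z)\ \le\ \hat bR_a+\gamma\sum_zV^{j-1}(\hat bP_{az})\ \le\ V^j(\hat b).$$

The first inequality holds term by term, so it is an equality for every $z$. Thus $\sigma(\beta,z)$ is maximal at the updated belief, as observed in [9, 11]. Hence $\alpha_t$ is maximal at $\tilde b_t$ for every $t$, and $\beta_t\in Sw(\alpha_t)\subseteq W(\alpha_t)$.

**The rewards of a switching policy telescope.** Run any switching policy with $s_0$ drawn from any distribution $b$. Given the states and observations up to $s_t$, the vector $\beta_t$ is determined. Reading (2) at coordinate $s_t$ and taking expectations gives

$$\mathbb E\,R_{a_t}(s_t)=\mathbb E\big[\beta_t(s_t)-\gamma\,\alpha_{t+1}(s_{t+1})\big].$$

Substituting this into the definition of $w$ yields

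$$\boxed{\ b(\alpha_0-w)=\sum_{t<k}\gamma^t\,\mathbb E\big[\alpha_t(s_t)-\beta_t(s_t)\big].\ }\tag{4}$$

**The bounds follow.** The $t$-th expectation in (4) is at most $B^{k-t}$. Since (4) holds for every starting vector, every $b$ and every alternative $w$, we get $E^k\le U^k$.

Now apply (4) to the agent, with $b=b_0$. In a $k$-stage problem $\alpha_k=0$, so $L=b_0(\alpha_0-w)\le E^k(\alpha_0)$.

In an infinite-horizon problem, rewards and vectors are bounded, so letting $k\to\infty$ in (4) shows that $L$ is the full series. By (4), its first $k$ terms total at most $E^k$. The remaining terms total at most $\sum_{t\ge k}\gamma^tB^*=\gamma^kU^*$. Finally, $E^k\le U^k=(1-\gamma^k)U^*$. ∎

## 4 The Bounds as Computed

Theorem 1 is now proved. We check that it covers the procedures used in [9] to evaluate the bounds and select a scheme.

### 4.1 Pruning and the Lattice of Projections

The number $E^k(\alpha)$ depends only on the lower surface $\ell^k_\alpha(b)=\min_{w\in Alt^k(\alpha)}bw$. By (3),

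$$\ell^j_\alpha(b)=\min_{\beta\in W^j(\alpha)}\Big[bR_{a(\beta)}+\gamma\sum_z\ell^{j-1}_{\sigma(\beta,z)}(bP_{a(\beta)z})\Big].$$

Pruning each alternative set to its lower surface therefore leaves the bounds unchanged.

When $S_\alpha$ is a projection, let $W(\alpha)$ contain $\beta$ whenever there are beliefs $b$ and $b'$ that agree on the retained marginals, with $\alpha$ maximal at $b$ and $\beta$ maximal at $b'$. This is the linear program of [9], with margin $d\ge0$ accepted. Taking $b'=S_\alpha(b)$ shows that $Sw(\alpha)\subseteq W(\alpha)$.

Retaining more marginals adds constraints, which can only shrink the sets $W$ and $Alt$. Hence none of the bounds increases as one moves down the lattice of projections.

### 4.2 Ties

The definition of $Sw$ in [9] allows ties, but the test described there accepts only $d>0$. This produces smaller sets $W_>(\alpha)$, in which $\alpha$ and $\beta$ must be the *only* maximal vectors at $b$ and $b'$. These sets need not contain $Sw(\alpha)$, but they suffice if ties are broken suitably.

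For each $\alpha$, fix a belief $c_\alpha$ at which $\alpha$ is maximal and all vectors of its stage have distinct values. One exists because $\alpha$ is maximal on a nonempty open set of beliefs.

**Proposition 2.** *Suppose the schemes are projections, and that among the vectors maximal at $\hat b_t$ the agent chooses the one of greatest value at $c_{\alpha_t}$. Then Theorem 1 holds with $W=W_>$.*

*Proof.* For small $\varepsilon>0$, the only maximal vector at $(1-\varepsilon)\tilde b_t+\varepsilon c_{\alpha_t}$ is $\alpha_t$, and the only one at $(1-\varepsilon)\hat b_t+\varepsilon c_{\alpha_t}$ is $\beta_t$. These two beliefs agree on the retained marginals, so $\beta_t\in W_>(\alpha_t)$. The proof of Theorem 1 used $Sw\subseteq W$ only to obtain this membership. ∎

## 5 Two Examples

**The bounds are attained.** The state is a pair $X,Y\in\{0,1,2\}$, and observations are uninformative. Initially and after every action, $X$ is drawn uniformly and $Y$ is set equal to it. At each step the agent guesses whether $X=Y$ and earns 1 if it is right. Its projection retains the separate marginals of $X$ and $Y$.

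Each $\aleph^j$ with $j\ge1$ consists of the indicators $[X=Y]$ and $[X\ne Y]$, shifted by a common constant. After projection the agent gives $X=Y$ probability $1/3$, so it switches from the first vector to the second and is always wrong. Thus $B^j=1$ and

$$L=1+\gamma+\dots+\gamma^{k-1}=U^k.$$

Likewise $L=U^*$ for the infinite horizon, so every inequality in Theorem 1 is an equality. The expression $\sum_{j=1}^k\gamma^jB^j$ equals $\gamma L<L$, which shows that the correction in Section 3.1 is needed.[^4]

[^4]: The same happens if rewards may depend only on the state. Record the correctness of the last guess in an extra variable and pay its value. For $k=2$ the loss is $\gamma$, while the printed expression is $\gamma^3$.

**The strict test needs a tie rule.** Add binary variables $G$ and $M$, retain only single-variable marginals, and consider three steps.

1. A forced action with no reward draws $G$ uniformly.
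2. Action *left* pays $[G=0]$ and sets $M=1$, while *right* pays $[G=1]$ and sets $M=0$. Both redraw $X=Y$ as before.
3. The agent guesses whether $X=Y$, and earns 1 if it is right or if $M=1$.

The vectors at the second step are $[G=0]+\gamma$ and $[G=1]+\gamma$. The marginal of $G$ is retained, so $W_>$ permits no switch between them. Store *left* as the continuation of the first step. Every switching policy for $W_>$ then goes left and is optimal, so $E^3=0$. Yet an agent that breaks the tie in favor of *right* guesses wrongly and loses $\gamma^2$.

## 6 An Extension

Identity (4) also gives a bound between $E$ and $U$ that needs no alternative sets. Its right side is the return of an adversary who chooses the switches and is paid $\alpha_t(s_t)-\beta_t(s_t)$. We may let this adversary see the state, as in the familiar MDP relaxation of a POMDP [5]. Set $F^0=0$ and

$$F^j(\alpha,s)=\max_{\beta\in W^j(\alpha)}\Big[\alpha(s)-\beta(s)+\gamma\sum_{z,s'}P_{a(\beta)z}(s,s')\,F^{j-1}(\sigma(\beta,z),s')\Big].$$

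Conditioning (4) on the first transition shows by induction that $\alpha(s)-w(s)\le F^k(\alpha,s)$ for every $w\in Alt^k(\alpha)$. Also $\max F^j\le B^j+\gamma\max F^{j-1}$. Therefore

$$E^k\le\max_{\alpha,s}F^k(\alpha,s)\le U^k.$$

Given the sets $W$, this bound is computable in time polynomial in $k$ and the numbers of states, observations and $\alpha$-vectors.

## 7 Concluding Remarks

The agent's beliefs enter the proof of Theorem 1 only once, to show that each change of plan lies in a switch set. After that the agent may be replaced by any rule that makes such changes, and its loss is the discounted sum (4). This explains why the bounds need no assumption on the mixing of the process or on the accuracy of the approximate belief. Like the original result, the theorem assumes an exact value function, since the first step of the proof relies on (1).
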